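\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=magenta,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}^{n-1}}
\newcommand{\Crit}{\mathrm{Crit}_n}
\newcommand{\MB}{\mathcal{M}_\phi(B)}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\tp}{\intercal}
\DeclareMathOperator{\Tr}{Tr}

\title{A Short Proof of the Annealed Complexity Formula\\ for the Empirical Risk of a Generalized Linear Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the variational formula of Maillard, Ben Arous and Biroli for the \emph{annealed complexity} of a perceptron-type empirical risk on the high-dimensional sphere. The original argument relies on a hypothesis about the small eigenvalues of the Hessian, and on a rate of convergence for its spectral measure. Ours needs neither. Small eigenvalues matter only for the lower bound, where Jensen's inequality reduces the question to their average number. We control this number at all scales by one Gaussian integration by parts. The only limit theorem of random matrix theory that we use is the one needed to state the formula.
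\end{abstract}

\section{Introduction and main result}

\subsection{Introduction}

The number of critical points is a basic measure of the roughness of a random landscape. For the Gaussian landscapes of spin glass theory, the Kac-Rice method turns the computation of its average into a random matrix problem \cite{Fyo,ABC}. Empirical risks are not Gaussian functions, even when the data are Gaussian. Maillard, Ben Arous and Biroli \cite{MBB} extended the method to this setting by conditioning on the projections of the data. Their main theorem expresses the exponential growth rate of the average number of critical points, called the annealed complexity, as a supremum over probability measures.

Their proof is conditional on a hypothesis \cite[Assumption~1]{MBB}, according to which the small eigenvalues of the Hessian are negligible with super-exponentially high probability. We know of no other proof of the two-sided formula. Its extension to correlated data in \cite{TM} also rests on a technical hypothesis. Asgari, Montanari and Saeed \cite{AMS} avoid this hypothesis and treat far more general models. They prove an upper bound for local minima, studied further in \cite{MS}, and leave the matching lower bound aside as technically difficult. The recent analysis \cite{MBoB} is carried out at the level of rigor of theoretical physics. General criteria for the growth of random determinants are given in \cite{BBM}. They require a polynomial rate of convergence of the spectral measure, a bound on the limiting density, and an estimate on the eigenvalue closest to zero.

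Here we show that the formula follows from soft arguments, once the two bounds on the expected determinant are treated separately. For the upper bound, one may regularize the logarithm at a fixed scale. For the lower bound, Jensen's inequality leaves only the \emph{mean} spectral measure to be controlled, and an explicit finite-dimensional inequality does this (Lemma~\ref{lem:wegner}).

\subsection{Main result}

Let $\xi_1,\dots,\xi_m$ be independent standard Gaussian vectors in $\RR^n$, with $m/n\to\alpha>1$, and let
\[
L(x)\equiv\frac1m\sum_{j=1}^m\phi(\xi_j\cdot x),\qquad x\in\Sph .
\]
This is the function called $L_1$ in \cite{MBB}. We write $\Crit(B)$ for the number of critical points $x$ of $L$ on the sphere with $L(x)\in B$. The standard Gaussian measure on $\RR$ is $\mu_G$, the relative entropy of a probability measure $\nu$ with respect to $\mu_G$ is $H(\nu)$, and $\nu(f)\equiv\int f\,\dd\nu$. We assume that, for some constant $C_0$,
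\begin{equation}\label{eq:hyp}
\phi\in\mathcal C^2(\RR),\qquad K\equiv\sup|\phi''|<\infty,\qquad \mu_G(|\phi'|\le r)\le C_0r\quad\text{for all }r>0 .
\end{equation}

\begin{theorem}[The annealed complexity]\label{thm:main}
Assume \eqref{eq:hyp}. Let $B\subseteq\RR$ be a non-empty open interval, and let $\MB$ be the set of probability measures $\nu$ on $\RR$ with $H(\nu)<\infty$ and $\nu(\phi)\in B$. Define:
\begin{itemize}
\item $A(\nu)\equiv\int\phi'(x)^2\,\nu(\dd x)$ and $t(\nu)\equiv\int x\phi'(x)\,\nu(\dd x)$;
\item $\mu[\nu]$, the limiting spectral measure of $\frac1m\sum_{j\le m}\phi''(y_j)z_jz_j^\tp$, where the $y_j\sim\nu$ and $z_j\sim\mathcal N(0,\mathrm I_n)$ are all independent;
\item $\kappa(\nu,t)\equiv\int\ln|x-t|\,\mu[\nu](\dd x)\in[-\infty,\infty)$.
\end{itemize}
Then\footnote{Finite entropy implies a finite second moment and absolute continuity. Hence $\nu(\phi)$, $t(\nu)$ and $\ln A(\nu)$ are finite. As usual, $\ln0=\sup\emptyset=-\infty$.}
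\[
\lim_{n\to\infty}\frac1n\ln\EE\,\Crit(B)=\frac{1+\ln\alpha}{2}+\sup_{\nu\in\MB}\Big[-\frac12\ln A(\nu)+\kappa(\nu,t(\nu))-\alpha H(\nu)\Big].
\]
\end{theorem}

\paragraph{A note on the hypotheses}
Theorem~\ref{thm:main} contains Theorem~1 of \cite{MBB}. There $\phi$ is $\mathcal C^3$, the law of $\phi'$ under $\mu_G$ has a continuous density near $0$, and the proof takes both $x\phi'(x)$ and $\phi''(x)$ bounded. These conditions imply \eqref{eq:hyp}. Besides the hyperbolic tangent, the arctangent and the sigmoid, \eqref{eq:hyp} allows smoothed leaky ReLU, linear and quadratic activations without truncating them. Our equality also implies the two bounds, over the interior and the closure of $\MB$, which are the rigorous form of the statement in \cite{MBB}.

A footnote of \cite{MBB} asserts that general activations reduce to the bounded case by truncation. We neither use nor prove this reduction, and no case of their theorem is lost as a result. Indeed, Appendix~\ref{app:assumption} shows that their Assumption~1, as written, fails for every non-affine $\phi$, and so in particular whenever $\phi''$ is unbounded. That appendix is not part of the proof of Theorem~\ref{thm:main}.

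\subsection{Discussion and perspectives}

Most of the technical work of \cite{MBB} disappears. We do not study the density of the gradient or prove that $L$ is Morse, because the Kac-Rice identity is obtained by an explicit change of variables. We use no $n$-dependent cut-off of the logarithm. As a consequence we need no uniform rate in the Marchenko-Pastur theorem, no stability analysis of Stieltjes transforms, no regularity theory for $\mu[\nu]$, and no super-exponential estimate.

Several ideas are borrowed. The identity of Lemma~\ref{lem:finite}, the use of a moment bound as in Lemma~\ref{lem:moment}, and the plan of applying Laplace's method to an empirical measure come from \cite{MBB}. Counting zeros by integrating over the manifold of pairs (instance, solution) is classical \cite{BCSS}, and \cite{AMS} also treat the projections of the data as additional variables. Combining a regularized logarithm with concentration is standard, see \cite{BBM}. The conditioning argument in our upper bound is due to Csisz\'ar \cite{Csi}. Lemma~\ref{lem:wegner} is an estimate of Wegner type \cite{Weg}. We have not seen it in this form, but deducing regularity of a spectral measure from integration by parts is familiar in free probability \cite{Voi,BM}.

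We do not treat the variant with a planted signal, whose proof is sketched in \cite{MBB}, nor their replica predictions for the quenched complexity. Since Lemma~\ref{lem:wegner} holds for arbitrary weights, it may be useful for lower bounds in the planted model as well.

\section{Proof of Theorem~\ref{thm:main}}

\subsection{Notations and classical tools}

We set $N\equiv n-1$ and take $n$ large, so that $m\ge n$. Constants $c,C>0$ do not depend on $n$ and may change from line to line. We write $I(t,r)\equiv(t-r,t+r)$.

Let $Z$ be an $N\times m$ matrix with independent standard Gaussian entries. For a deterministic real symmetric $m\times m$ matrix $\Lambda$, let $\bar\mu_\Lambda$ be the mean empirical spectral measure of $Z\Lambda Z^\tp/m$. By rotation invariance we may always take $\Lambda$ diagonal. The triangle inequality for the trace norm then gives
\begin{equation}\label{eq:first}
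\int|x|\,\bar\mu_\Lambda(\dd x)\le\|\Lambda\|_{\mathrm{op}} .
\end{equation}
We use the following classical results.
\begin{itemize}
\item \emph{The area formula} \cite[\S3.2]{Fed}. If $\Psi$ is a $\mathcal C^1$ map from a $k$-dimensional manifold to $\RR^k$ and $h\ge0$ is Borel, then $\int\sum_{p\in\Psi^{-1}(\xi)}h(p)\,\dd\xi=\int h\,|\det\dd\Psi|$.
\item \emph{The Marchenko-Pastur theorem} \cite{SB}. If the empirical spectral measure of $\Lambda_n$ converges weakly to the law of $\phi''$ under $\nu$, then $\bar\mu_{\Lambda_n}\to\mu[\nu]$ weakly. The same holds along subsequences.
\item \emph{The rank inequality} \cite[Theorem~A.43]{BS}. If two symmetric $k\times k$ matrices differ by a matrix of rank $q$, their spectral distribution functions differ by at most $q/k$.
\item \emph{The Maurey-Pisier inequality} \cite[Theorem~2.2]{Pis}. An integrable $\mathcal C^1$ function $F$ of a standard Gaussian vector satisfies $\EE\,e^{F-\EE F}\le\EE\,e^{\pi^2|\nabla F|^2/8}$.
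\end{itemize}

\subsection{The complexity at finite \texorpdfstring{$n$}{n}}

For $y\in\RR^m$, let $\nu_y\equiv\frac1m\sum_j\delta_{y_j}$, $A_y\equiv A(\nu_y)$ and $t_y\equiv t(\nu_y)$. Let $v\equiv(\phi'(y_j))_{j\le m}$ and $D\equiv\mathrm{diag}(\phi''(y_j))$, so that $|v|^2=mA_y$ and $y\cdot v=mt_y$. For almost every $y$ we have $v\ne0$. We then let $P$ be the orthogonal projection on $v^\perp$, put $\Lambda(y)\equiv PDP$, and define
\[
\Delta_n(y)\equiv\EE_Z\Big|\det\Big(\frac1mZ\Lambda(y)Z^\tp-t_y\Big)\Big|,\qquad
W_n(y)\equiv\mathbf 1\{\nu_y(\phi)\in B\}\,A_y^{-N/2}\,\Delta_n(y).
\]

\begin{lemma}[Kac-Rice identity]\label{lem:finite}
With $y\sim\mathcal N(0,\mathrm I_m)$,
\[
\EE\,\Crit(B)=|\Sph|\Big(\frac m{2\pi}\Big)^{N/2}\,\EE\,W_n(y).
\]
\end{lemma}

\begin{proof}
First, almost surely no $x\in\Sph$ has $\phi'(\xi_j\cdot x)=0$ for all $j$. Indeed, fix $n$ and take an $\epsilon$-net of the sphere with $O(\epsilon^{-N})$ points. If such an $x$ exists and $\max_j|\xi_j|\le R$, then some point $x'$ of the net has $|\phi'(\xi_j\cdot x')|\le KR\epsilon$ for all $j$. By \eqref{eq:hyp} this has probability $O(\epsilon^{m-N})$. Let $\epsilon\to0$, then $R\to\infty$.

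Let $\xi$ be the $n\times m$ matrix with columns $\xi_j$. Given $x\in\Sph$, write $\xi=xy^\tp+G$, with $y=\xi^\tp x$ and $x^\tp G=0$. The point $x$ is critical if and only if $\xi v$ is parallel to $x$, that is $Gv=0$. So the critical points correspond to the preimages of $\xi$ under the map
\[
\Psi(x,y,G)\equiv xy^\tp+G,\qquad x\in\Sph,\quad v\neq0,\quad G\in E_{x,y}\equiv\{G:\ x^\tp G=0,\ Gv=0\}.
\]
Its domain is a $\mathcal C^1$ vector bundle of total dimension $N+m+N(m-1)=nm$.

We compute the Jacobian of $\Psi$ with respect to $\dd x\,\dd y\,\dd G$, where $\dd G$ is the Lebesgue measure on $E_{x,y}$. Since $\Psi$ is an isometry on each fibre, this is the determinant of the map sending a variation $(\dot x,\dot y)\in x^\perp\times\RR^m$ to the component of $\dot\xi$ orthogonal to $E_{x,y}$. That component is $xa^\tp+bv^\tp/|v|$, with orthonormal coordinates $(a,b)\in\RR^m\times x^\perp$. We differentiate the relations $\xi^\tp x=y$ and $\xi v=(y\cdot v)x$, and project the second on $x^\perp$:
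\[
a=\dot y-G^\tp\dot x,\qquad |v|\,b=(y\cdot v)\,\dot x-GD\dot y .
\]
By Schur's formula, with determinants taken on $x^\perp$, the Jacobian is
\[
|v|^{-N}\big|\det(GDG^\tp-y\cdot v)\big|=(m/A_y)^{N/2}\,\big|\det(GDG^\tp/m-t_y)\big| .
\]
Since $\|\xi\|_F^2=|y|^2+\|G\|_F^2$, the density of $\xi$ is $(2\pi)^{-N/2}$ times the product of the standard Gaussian densities of $y\in\RR^m$ and of $G\in E_{x,y}$. After identifying $x^\perp$ with $\RR^N$, a standard Gaussian element of $E_{x,y}$ has the law of $ZP$. Finally $L(x)=\nu_y(\phi)$, and the area formula gives the result.
\end{proof}

\subsection{The expected determinant}

The key estimate holds in every dimension and at every scale, with no condition on $\Lambda$.

\begin{lemma}[Mean number of eigenvalues in an interval]\label{lem:wegner}
For all $N\le m$, every real symmetric $\Lambda$, and all $t\ne0$ and $r>0$,
\[
\bar\mu_\Lambda\big(I(t,r)\big)\le\Big(\frac{4\pi m}{N}\,\frac r{|t|}\Big)^{1/2}.
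\]
\end{lemma}

\begin{proof}
We may assume $r\le|t|/2$, since otherwise the bound exceeds $1$. Write $M\equiv Z\Lambda Z^\tp/m=\sum_jd_jz_jz_j^\tp$, where the $z_j$ are the columns of $Z$. Let $\lambda_a$ be the eigenvalues of $M$ and $u_a$ corresponding orthonormal eigenvectors. Set
\[
f(x)\equiv\arctan\frac{x-t}{r},\qquad f_{ab}\equiv\frac{f(\lambda_a)-f(\lambda_b)}{\lambda_a-\lambda_b}\in[0,1/r],
\]
with $f_{ab}\equiv f'(\lambda_a)$ if $\lambda_a=\lambda_b$. In the basis $(u_a)$, the derivative of $f(M)$ in a direction $\dot M$ has entries $f_{ab}\dot M_{ab}$ \cite[Theorem~V.3.3]{Bha}. Moving $z_j$ in the direction $u_a$ gives $\dot M_{ab}=d_j(1+\delta_{ab})(u_b\cdot z_j)$ for all $b$. Hence
\[
\mathrm{div}_{z_j}\big(f(M)z_j\big)=\Tr f(M)+d_j\sum_{a,b}(1+\delta_{ab})f_{ab}\,(u_b\cdot z_j)^2 .
\]
The field $f(M)z_j$ and its derivatives grow polynomially. By Gaussian integration by parts, the left side therefore has the same mean as $z_j^\tp f(M)z_j$. As $|f|\le\pi/2$, we get
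\[
\EE\sum_{a,b}f_{ab}\,|d_j|(u_b\cdot z_j)^2\le\big|\EE\big[z_j^\tp f(M)z_j-\Tr f(M)\big]\big|\le\pi N .
\]
We sum over $j$ and use $\sum_j|d_j|(u_b\cdot z_j)^2\ge|u_b^\tp Mu_b|=|\lambda_b|$:
\[
\EE\sum_{a,b}f_{ab}\,|\lambda_b|\le\pi mN .
\]
All terms are non-negative. If $\lambda_a,\lambda_b\in I(t,r)$, then $f_{ab}\ge1/(2r)$ and $|\lambda_b|\ge|t|/2$. So the number of eigenvalues in $I(t,r)$ has second moment at most $4\pi mNr/|t|$, and the Cauchy-Schwarz inequality concludes.
\end{proof}

Such a bound allows one to pass to the limit in logarithmic potentials.

\begin{lemma}[Logarithmic potentials]\label{lem:log}
Let $\mu_k\to\mu$ be weakly convergent probability measures with bounded first absolute moments, and let $t_k\to t$. Suppose that $\mu_k(I(t_k,r))\le\omega(r)$ for all $k$ and all $r\in(0,1]$, where $\int_0^1\omega(r)\,\dd r/r<\infty$. Then $\liminf_k\int\ln|x-t_k|\,\dd\mu_k\ge\int\ln|x-t|\,\dd\mu$.
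\end{lemma}

\begin{proof}
For $\epsilon\in(0,1)$, Fubini's theorem gives
\begin{equation}\label{eq:layer}
\int\ln|x-t_k|\,\dd\mu_k=\int\ln\max(|x-t_k|,\epsilon)\,\dd\mu_k-\int_0^\epsilon\mu_k(I(t_k,r))\,\frac{\dd r}r .
\end{equation}
The first term on the right converges to a limit which is at least $\int\ln|x-t|\,\dd\mu$. The last integral tends to $0$ with $\epsilon$, uniformly in $k$.
\end{proof}

\begin{proposition}[Growth of the determinant]\label{prop:det}
Let $y^n\in\RR^m$ be deterministic vectors with $A_{y^n}>0$, such that $\nu_{y^n}\to\nu$ weakly and $t_{y^n}\to t\in\RR$, possibly along a subsequence. Then
\[
\limsup_n\frac1n\ln\Delta_n(y^n)\le\kappa(\nu,t).
\]
If $t\neq0$, the limit exists and equals $\kappa(\nu,t)$.
\end{proposition}

\begin{proof}
We claim that for $\epsilon>0$, $m\ge5K/\epsilon$ and every $y$ with $v\neq0$,
\begin{equation}\label{eq:sandwich}
\int\ln|x-t_y|\,\dd\bar\mu_{\Lambda(y)}\ \le\ \frac1N\ln\Delta_n(y)\ \le\ \int\ln|x-t_y-i\epsilon|\,\dd\bar\mu_{\Lambda(y)}+\frac{\pi^2K^2}{\epsilon^2N}.
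\end{equation}
The left inequality is Jensen's. For the right one, let $M\equiv Z\Lambda(y)Z^\tp/m$ and $F(Z)\equiv\ln|\det(M-t_y-i\epsilon)|$, so that $\Delta_n(y)\le\EE e^F$. Since $\|\Lambda(y)\|_{\mathrm{op}}\le K$,
\[
\nabla F=\frac2m\,\mathrm{Re}\big[(M-t_y-i\epsilon)^{-1}\big]Z\Lambda(y),\qquad |\nabla F|\le\frac{2K}{\epsilon m}\|Z\|_F .
\]
With $\theta\equiv\pi^2K^2/(\epsilon m)^2\le1/2$, the Maurey-Pisier inequality gives
\[
\EE\,e^{F-\EE F}\le\EE\,e^{\theta\|Z\|_F^2/2}=(1-\theta)^{-Nm/2}\le e^{\pi^2K^2/\epsilon^2},
\]
which proves \eqref{eq:sandwich}.

The matrix $\Lambda(y)-D$ has rank at most $2$. The rank inequality and the Marchenko-Pastur theorem thus give $\bar\mu_{\Lambda(y^n)}\to\mu[\nu]$, and first absolute moments are at most $K$ by \eqref{eq:first}. So the right side of \eqref{eq:sandwich} converges to $\int\ln|x-t-i\epsilon|\,\dd\mu[\nu]$, which decreases to $\kappa(\nu,t)$ as $\epsilon\downarrow0$. If $t\ne0$, Lemma~\ref{lem:wegner} lets us apply Lemma~\ref{lem:log} to the left side, with $\omega(r)=C\sqrt r$ for $n$ large.
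\end{proof}

\subsection{Large deviations}

Let $\Phi(\nu)$ be the expression in brackets in Theorem~\ref{thm:main}, and let
\[
S\equiv\sup\{\Phi(\nu):\ \nu\in\MB,\ t(\nu)\ne0\}.
\]
We need two more lemmas, proven in Appendix~\ref{app:technical}. The first confines $y$ to a compact set of parameters. The second deals at once with the value $t=0$ and with the boundary of $\MB$.

\begin{lemma}[Moment bound]\label{lem:moment}
Let $T(y)\equiv(1+A_y^{-1/2})(1+|y|^2/m)$. There exist $\gamma>1$ and $C$ such that, for $n$ large, $W_n\le(CT)^n$ and $\EE\,T^{\gamma n}\le C^n$.
\end{lemma}

\begin{lemma}[Limit points]\label{lem:limit}
Let $\nu_k\in\MB$ converge weakly to $\nu$, with $A(\nu_k)\to A\in(0,\infty)$, $t(\nu_k)\to t\in\RR$ and $H(\nu_k)\to h\in[0,\infty]$. Then
\[
-\tfrac12\ln A+\kappa(\nu,t)-\alpha h\le S .
\]
In particular, constant sequences show that $S=\sup_{\MB}\Phi$.
\end{lemma}

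By Stirling's formula, the prefactor in Lemma~\ref{lem:finite} is $e^{n(1+\ln\alpha)/2+o(n)}$. It remains to show that $\frac1n\ln\EE W_n\to S$.

\paragraph{The lower bound}
Let $\nu\in\MB$ with $t(\nu)\ne0$, and let $g\equiv\dd\nu/\dd\mu_G$. If $y_1,y_2,\dots$ are i.i.d.\ with law $\nu$ under $\EE_\nu$, then
\[
\EE\,W_n\ge\EE_\nu\Big[W_n(y)\prod_{j\le m}g(y_j)^{-1}\Big].
\]
By the strong law of large numbers, $\nu_y$, $\nu_y(\phi)$, $A_y$, $t_y$ and $\frac1m\sum_j\ln g(y_j)$ converge almost surely to $\nu$, $\nu(\phi)$, $A(\nu)$, $t(\nu)$ and $H(\nu)$. Since $B$ is open, Proposition~\ref{prop:det} shows that the quantity in brackets is almost surely $e^{n\Phi(\nu)+o(n)}$. For any $\epsilon>0$, it therefore exceeds $e^{n(\Phi(\nu)-\epsilon)}$ with probability tending to $1$. Hence $\liminf\frac1n\ln\EE W_n\ge S$.

\paragraph{The upper bound}
Lemma~\ref{lem:moment} gives $\EE[W_n;T>R]\le(C^2R^{1-\gamma})^n$. As $R$ can be taken arbitrarily large, it suffices to prove $\limsup\frac1n\ln\EE[W_n;T\le R]\le S$ for each fixed $R$. We may assume that this limsup is not $-\infty$, and we work along a subsequence that realizes it.

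Consider the affine map $X(\nu)\equiv(\nu,A(\nu),t(\nu))$. Since $|\phi'(x)|\le C(1+|x|)$, on the event $\{T\le R\}$ the point $X(\nu_y)$ lies in
\[
\mathcal K\equiv\Big\{\nu:\int x^2\,\dd\nu\le R\Big\}\times[R^{-2},CR]\times[-CR,CR].
\]
We equip measures with the bounded-Lipschitz norm, which metrizes the weak convergence of probability measures. Then $\mathcal K$ is convex and compact, so it can be covered by $n$ closed balls of radius $\delta_n\to0$. For one of these balls, say $V_n$, the event
\[
\Omega_n\equiv\{T\le R,\ \nu_y(\phi)\in B,\ X(\nu_y)\in V_n\}
\]
carries at least a fraction $1/n$ of $\EE[W_n;T\le R]$. Choose $y^n\in\Omega_n$ with $W_n(y^n)\ge\EE[W_n|\Omega_n]$, and set $\nu_n\equiv\EE[\nu_y|\Omega_n]$.

The event $\Omega_n$ is invariant under permutations of the coordinates, so $\nu_n$ is the conditional law of each $y_j$. The conditional law of $y$ has relative entropy $-\ln\PP(\Omega_n)$ with respect to $\mu_G^{\otimes m}$. Relative entropy with respect to a product measure is at least the sum of the relative entropies of the marginals. Thus $-\ln\PP(\Omega_n)\ge mH(\nu_n)$, and
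\begin{equation}\label{eq:upper}
\EE[W_n;T\le R]\le n\,W_n(y^n)\,e^{-mH(\nu_n)} .
\end{equation}
Since $B$, $V_n$ and $\mathcal K$ are convex, $\nu_n\in\MB$ and $X(\nu_n)\in V_n\cap\mathcal K$. Along a further subsequence, $X(\nu_n)$ and $X(\nu_{y^n})$ therefore converge to the same point $(\nu,A,t)\in\mathcal K$, and $H(\nu_n)\to h\in[0,\infty]$. By \eqref{eq:upper}, Proposition~\ref{prop:det} and Lemma~\ref{lem:limit},
\[
\limsup_n\frac1n\ln\EE[W_n;T\le R]\le-\frac12\ln A+\kappa(\nu,t)-\alpha h\le S .
\]
This proves Theorem~\ref{thm:main}.\qed

\begin{thebibliography}{99}
\small
\bibitem{AMS} K.~Asgari, A.~Montanari and B.~Saeed. Local minima of the empirical risk in high dimension: general theorems and convex examples. arXiv:2502.01953, 2025.
\bibitem{ABC} A.~Auffinger, G.~Ben Arous and J.~\v{C}ern\'y. Random matrices and complexity of spin glasses. \emph{Comm. Pure Appl. Math.} 66:165--201, 2013.
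\bibitem{BS} Z.~Bai and J.~W.~Silverstein. \emph{Spectral Analysis of Large Dimensional Random Matrices}. Second edition, Springer, 2010.
\bibitem{BM} M.~Banna and T.~Mai. H\"older continuity of cumulative distribution functions for noncommutative polynomials under finite free Fisher information. arXiv:1809.11153, 2018.
\bibitem{BBM} G.~Ben Arous, P.~Bourgade and B.~McKenna. Exponential growth of random determinants beyond invariance. arXiv:2105.05000, 2021.
\bibitem{Bha} R.~Bhatia. \emph{Matrix Analysis}. Springer, 1997.
\bibitem{BCSS} L.~Blum, F.~Cucker, M.~Shub and S.~Smale. \emph{Complexity and Real Computation}. Springer, 1998.
\bibitem{Csi} I.~Csisz\'ar. Sanov property, generalized $I$-projection and a conditional limit theorem. \emph{Ann. Probab.} 12:768--793, 1984.
\bibitem{Fed} H.~Federer. \emph{Geometric Measure Theory}. Springer, 1969.
\bibitem{Fyo} Y.~V.~Fyodorov. Complexity of random energy landscapes, glass transition, and absolute value of the spectral determinant of random matrices. \emph{Phys. Rev. Lett.} 92:240601, 2004.
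\bibitem{MBB} A.~Maillard, G.~Ben Arous and G.~Biroli. Landscape complexity for the empirical risk of generalized linear models. arXiv:1912.02143, 2019. We refer to the revised version, which states Assumption~1.
\bibitem{MBoB} A.~Maillard, T.~Bonnaire and G.~Biroli. Topological exploration of high-dimensional empirical risk landscapes: general approach, and applications to phase retrieval. arXiv:2602.17779, 2026.
\bibitem{MS} A.~Montanari and B.~Saeed. Topological trivialization in non-convex empirical risk minimization. arXiv:2602.14969, 2026.
\bibitem{Pis} G.~Pisier. Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Math.\ 1206, 167--241. Springer, 1986.
\bibitem{SB} J.~W.~Silverstein and Z.~Bai. On the empirical distribution of eigenvalues of a class of large dimensional random matrices. \emph{J. Multivariate Anal.} 54:175--192, 1995.
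\bibitem{TM} T.~G.~Tsironis and A.~L.~Moustakas. Landscape complexity for the empirical risk of generalized linear models: discrimination between structured data. arXiv:2503.14403, 2025.
\bibitem{Voi} D.~Voiculescu. The analogues of entropy and of Fisher's information measure in free probability theory, V. \emph{Invent. Math.} 132:189--227, 1998.
\bibitem{Weg} F.~Wegner. Bounds on the density of states in disordered systems. \emph{Z. Phys. B} 44:9--15, 1981.
\end{thebibliography}

\appendix

\section{Remaining steps of the proof of Theorem~\ref{thm:main}}\label{app:technical}

\subsection{Proof of Lemma~\ref{lem:moment}}

By \eqref{eq:sandwich} with $\epsilon=1$, Jensen's inequality and \eqref{eq:first}, we have $\Delta_n(y)\le C(1+K+|t_y|)^N$. Since $|t_y|\le C(1+|y|^2/m)$, this gives $W_n\le(CT)^n$.

For $u>0$, \eqref{eq:hyp} yields $\int e^{-u^2\phi'^2}\dd\mu_G=\int_0^\infty e^{-s}\mu_G(|\phi'|\le\sqrt s/u)\,\dd s\le C/u$. By Markov's inequality,
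\[
\PP(A_y^{-1/2}\ge u)\le e^m\,\EE\,e^{-u^2mA_y}\le(C/u)^m .
\]
Fix $1<\gamma<\beta<\alpha$. Since $m-\beta n\to\infty$, integrating this tail gives $\EE(1+A_y^{-1/2})^{\beta n}\le C^n$. Moreover, for each $p>0$,
\[
\EE(1+|y|^2/m)^{pn}\le C_p^n\,\EE\,e^{|y|^2/4}=C_p^n\,2^{m/2}.
\]
H\"older's inequality, with $p=\gamma\beta/(\beta-\gamma)$, now gives $\EE\,T^{\gamma n}\le C^n$.\qed

\subsection{Proof of Lemma~\ref{lem:limit}}

The measures $\mu[\nu]$ inherit three properties from finite $n$.
\begin{itemize}
\item[(a)] We have $\int|x|\,\dd\mu[\nu]\le K$, and $\mu[\nu](I(t,r))\le(4\pi\alpha r/|t|)^{1/2}$ for $t\neq0$. These are the limits of \eqref{eq:first} and of Lemma~\ref{lem:wegner}.
\item[(b)] The map $\nu\mapsto\mu[\nu]$ is weakly continuous. Indeed, if $\nu_k\to\nu$, choose $n_k\uparrow\infty$ and vectors $y^k$ such that $\nu_{y^k}$ is within $1/k$ of $\nu_k$ and $\bar\mu_{D(y^k)}$ is within $1/k$ of $\mu[\nu_k]$. Then $\bar\mu_{D(y^k)}\to\mu[\nu]$ by the Marchenko-Pastur theorem.
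\item[(c)] For every probability measure $\rho$, interval $I$ and $s\in[0,1]$, we have $\mu[(1-s)\nu+s\rho](I)\le\mu[\nu](I)+2\alpha s$. To see this, resample $\lfloor sm\rfloor$ of the $y_j$ from $\rho$ in the definition of $\mu[\nu]$, and apply the rank inequality.
\end{itemize}

We may assume $h<\infty$ and $\kappa(\nu,t)>-\infty$. There exists $\rho\in\MB$ with $t(\rho)\ne0$. Indeed, the uniform law on a suitable bounded interval gives $x\phi'(x)$ a non-zero mean. Since $B$ is open, it suffices to mix this law into $\nu_1$ with a small enough positive weight. Set
\[
\nu^s\equiv(1-s)\nu+s\rho,\qquad t_s\equiv(1-s)t+s\,t(\rho).
\]
For all small $s>0$ we have $|t_s|\ge cs$ and $|t_s-t|\le Cs$.

Fix such an $s$. For $k$ large, $(1-s)\nu_k+s\rho$ is admissible in the definition of $S$. We let $k\to\infty$, using the convexity of $H$, and Lemma~\ref{lem:log} together with (a) and (b):
\begin{equation}\label{eq:mix}
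S\ge-\tfrac12\ln\big[(1-s)A+sA(\rho)\big]+\kappa(\nu^s,t_s)-\alpha\big[(1-s)h+sH(\rho)\big].
\end{equation}

It remains to let $s\to0$. Let $r\in(0,1]$. If $s\ge\sqrt r$, then (a) gives $\mu[\nu^s](I(t_s,r))\le Cr^{1/4}$. If $s<\sqrt r$, then $I(t_s,r)\subseteq I(t,C\sqrt r)$ and we use (c). In both cases,
\[
\mu[\nu^s]\big(I(t_s,r)\big)\le\omega(r)\equiv Cr^{1/4}+\mu[\nu]\big(I(t,C\sqrt r)\big).
\]
Since $\kappa(\nu,t)>-\infty$, the identity \eqref{eq:layer} applied to $\mu[\nu]$ shows that $\int_0^1\omega(r)\,\dd r/r<\infty$. Lemma~\ref{lem:log} then gives $\liminf_{s\to0}\kappa(\nu^s,t_s)\ge\kappa(\nu,t)$, and \eqref{eq:mix} yields the claim.\qed

\section{On the small-eigenvalue assumption}\label{app:assumption}

This appendix serves only to compare hypotheses. Let $\mathsf H\equiv Z\Lambda(y)Z^\tp/m-t_y$, with $y$ and $Z$ independent and standard Gaussian. The first half of \cite[Assumption~1]{MBB} requires that for each $\delta\in(0,1)$ there be $\eta>0$ such that, for all $\tau>0$,
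\[
\frac1{n^{1+\eta}}\ln\PP\bigg[\Big|\frac1n\sum_{\lambda\in\mathrm{Sp}(\mathsf H)}\ln|\lambda|\,\mathbf 1\{|\lambda|\le n^{-\delta}\}\Big|\ge\tau\bigg]\longrightarrow-\infty .
\]
A single eigenvalue in $[-e^{-n},e^{-n}]$ realizes this event for $\tau=1$. The requirement is therefore incompatible with the following bound.

\begin{proposition}[One very small eigenvalue]
Let $\phi\in\mathcal C^2(\RR)$ be non-affine, with $\phi'\ne0$ almost everywhere. For $n$ large, $\mathsf H$ has an eigenvalue in $[-e^{-n},e^{-n}]$ with probability at least $e^{-Cn\ln n}$.
\end{proposition}

\begin{proof}
There exist $a,b\in\RR$ with $a\phi'(a)\phi''(b)>0$. If $\phi'(0)\ne0$, this holds because $x\phi'(x)$ takes both signs. If $\phi'(0)=0$, take $a$ with $\phi'(a)\ne0$, and $b$ with $\phi'(a)=a\phi''(b)$. Replacing $\phi$ by $-\phi$ if needed, we assume $a\phi'(a)>0$ and $\phi''(b)>0$.

With probability at least $e^{-Cn}$, the coordinates $y_1,y_2$ lie in a small fixed neighborhood of $b$, and all the others in a small fixed neighborhood of $a$. Then $c\le t_y\le C$ and $\|\Lambda(y)\|_{\mathrm{op}}\le C$. Testing on $\mathrm{span}(e_1,e_2)\cap v^\perp$ shows that the top eigenvalue $\ell$ of $\Lambda(y)$ is at least $c$. We condition on such a $y$, and take $\Lambda(y)=\ell\oplus\Lambda'$ by rotation invariance.

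Let $Z'$ be $Z$ without its first row and column, and let $\mathsf H'\equiv Z'\Lambda'(Z')^\tp/m-t_y$. By Lemma~\ref{lem:wegner} and Markov's inequality, with probability at least $1/2$ we have $\|Z'\|_F\le2m$ and $\mathsf H'$ has no eigenvalue in $I(0,n^{-3})$. Independently, with probability at least $e^{-Cn\ln n}$, all entries of the first row and column of $Z$ other than $\zeta\equiv Z_{11}$ have modulus at most $n^{-5}$.

On these events, for $0\le\zeta\le\zeta_0\equiv(2mt_y/\ell)^{1/2}$,
\[
\big\|\mathsf H-\big[(\ell\zeta^2/m-t_y)\oplus\mathsf H'\big]\big\|_{\mathrm{op}}\le Cn^{-4},\qquad\|\partial_\zeta\mathsf H\|_{\mathrm{op}}\le C .
\]
So $\mathsf H$ has different numbers of negative eigenvalues at $\zeta=0$ and at $\zeta=\zeta_0$, and it is singular somewhere in between. It then has an eigenvalue in $[-e^{-n},e^{-n}]$ for all $\zeta$ in a subinterval of $[0,\zeta_0]$ of length $ce^{-n}$. Since $\zeta_0\le C\sqrt n$, this interval has Gaussian measure at least $e^{-Cn}$.
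\end{proof}

\end{document}
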